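\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Satz}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\SSet}{\mathcal{S}}

\title{Converse Lyapunov theorems for impulsive systems under dwell-time conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We characterize the existence of time-independent ISS-Lyapunov functions satisfying a dwell-time condition, for finite-dimensional, locally Lipschitz impulsive systems with a forward complete flow. Up to an arbitrarily small change of the rate coefficients, an exponential ISS-Lyapunov function, smooth outside the origin, exists if and only if the system has two properties. The ISS estimate must hold whenever the average dwell-time inequality is satisfied on the intervals that end at the current time. The unforced system must be locally stable whenever the inequality is satisfied on the intervals that begin at the initial time. Neither property can be omitted. In particular, a system can be uniformly ISS under average dwell time and have no ISS-Lyapunov function that certifies any dwell time.

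For systems that are differentiable at the origin and strongly dissipative at infinity, we show that asymptotic stability under periodic impulses already yields such a function, provided that it has a common robustness margin which is linear near the origin.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}

Impulsive systems describe processes in which a continuous evolution is interrupted by jumps at prescribed times \cite{SaP95}. Their robustness to external inputs is usually expressed by input-to-state stability (ISS) \cite{Son89}. For ordinary differential equations the Lyapunov approach to ISS is complete: by the theorem of Sontag and Wang \cite{SoW95}, every ISS system has an ISS-Lyapunov function.

For impulsive systems the standard approach has two parts. One first finds a function of the state whose change along the flow and at the jumps can be estimated. One then balances the two estimates by a dwell-time condition. Hespanha, Liberzon and Teel \cite{HLT08} did this for exponential ISS-Lyapunov functions and the average dwell-time (ADT) condition of \cite{HeM99}. Dashkovskiy and Mironchenko \cite{DaM12,DaM13} generalized the ADT condition and treated nonlinear rates under a nonlinear fixed dwell-time (FDT) condition. Nonlinear rates were later combined with ADT and wider classes of sequences in \cite{FeB19,MHF19}. All these conditions are sufficient, and it is natural to ask to which systems they can be applied. In particular, it was noted in \cite{DaM13} that the general existence of exponential ISS-Lyapunov functions had been neither proved nor disproved.

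The converse theorems in \cite{BaA22,ABT24} produce time-varying functions, which depend on the impulse sequence. Timer-dependent conditions for linear systems under minimum dwell time are given in \cite{BFP26}. The work closest to ours is that of Della Rossa and Tanwani \cite{DeT25} on switched systems without inputs. They show that the Lyapunov functions of the ADT method exist if and only if
\begin{equation}
\label{DT}
|x(t)|\le \eta_1\big(e^{a\tau N(t,0)-(1+a)t}\,\eta_2(|x(0)|)\big)
\end{equation}
for some $a\ge0$, $\eta_1,\eta_2\in\Kinf$ and for \textit{all} switching signals, where $N(t,0)$ is the number of switches. This hypothesis already prescribes the exponential balance between time and switches, also for signals that violate every dwell-time condition.

In this paper we derive the existence of ISS-Lyapunov functions from qualitative stability properties. We consider finite-dimensional systems with inputs, with locally Lipschitz right-hand sides and a forward complete flow.

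The ADT condition restricts the number of impulses on every time interval. We split it into two one-sided conditions, one for the intervals ending at the current time and one for the intervals beginning at the initial time. They lead to the notions of \textit{backward ISS} and \textit{forward stability}. Theorem~\ref{Main} states that together these are necessary and sufficient for the existence of a global exponential ISS-Lyapunov function, up to an arbitrarily small change of the rate coefficients. It covers destabilizing jumps as well as destabilizing flows. It also characterizes the systems that admit an ISS-Lyapunov function satisfying the nonlinear FDT condition of \cite{DaM12}. Two examples show that neither property can be omitted. They are uniformly ISS under ADT, but have no exponential ISS-Lyapunov function with a positive rate coefficient. In this sense the existence question from \cite{DaM13} has a negative answer.

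Theorem~\ref{Periodic} starts from periodic impulse sequences only. It assumes that the unforced system is asymptotically stable for each such sequence with mean spacing above $\tau$, with a common robustness margin that is linear near the origin. If the system is differentiable at the origin and satisfies a condition at infinity (superlinear damping suffices), then every dwell time above $\tau$ is certified by an exponential ISS-Lyapunov function.

Section~\ref{Prelim} fixes the setting. Section~\ref{Converse} contains the two theorems and the examples, and Section~\ref{Concl} gives a summary and open questions.

\section{Preliminaries}
\label{Prelim}

Let $T=\{t_1<t_2<\dots\}\subset(0,\infty)$ be a set of impulse times with no finite accumulation point. It may be finite or empty. We study the system
\begin{equation}
\label{Sys}
\left\{
\begin{array}{ll}
\dot x(t)=f(x(t),u(t)), & t\in[0,\infty)\setminus T,\\
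x(t)=g(x^-(t),u^-(t)), & t\in T,
\end{array}
\right.
\end{equation}
with $x(0)=x_0$. The superscript $-$ denotes the left limit. Inputs are bounded, piecewise continuous and right-continuous, and $\|u\|$ is the supremum norm.

The following assumptions hold throughout. The maps $f,g:\R^n\times\R^m\to\R^n$ are locally Lipschitz and vanish at $(0,0)$. The equation $\dot x=f(x,u)$ is forward complete for measurable locally bounded inputs.

We write $|\cdot|$ for the Euclidean norm and $B_r:=\{x\in\R^n:|x|\le r\}$. The class $\PD$ consists of the continuous functions $\R_+\to\R_+$ that vanish exactly at zero, and $\Kinf$ of its strictly increasing unbounded members. A continuous function $\beta(r,t)$ is of class $\KL$ if it vanishes for $r=0$, increases in $r$ and decreases to zero in $t$.

\begin{Def}
System \eqref{Sys} is uniformly ISS over a class $\SSet$ of impulse sequences if there are $\beta\in\KL$ and $\gamma\in\Kinf$ such that
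\[
|x(t)|\le\max\{\beta(|x_0|,t),\gamma(\|u\|)\}
\]
for all $T\in\SSet$, all $x_0$, $u$ and all $t\ge0$.
\end{Def}

Let $N(t,s)$ be the number of impulse times in $(s,t]$. The ADT class $\SSet[\tau,N_0]$ consists of the sequences with
\[
N(t,s)\le N_0+(t-s)/\tau\quad\text{for all } t\ge s\ge0 .
\]

\section{Existence of ISS-Lyapunov functions}
\label{Converse}

We use the Lyapunov functions of \cite{DaM12}. Differentiability at the origin is not required, so that functions such as $|x|$ are admitted.

\begin{Def}
\label{DefLF}
A continuous function $V:\R^n\to\R_+$, of class $C^1$ on $\R^n\setminus\{0\}$, is an ISS-Lyapunov function for \eqref{Sys} if there are $\psi_1,\psi_2,\chi\in\Kinf$, $\alpha\in\PD$ and a continuous $\varphi:\R_+\to\R$ with $\varphi(0)=0$ such that
\begin{equation}
\label{Sandwich}
\psi_1(|x|)\le V(x)\le\psi_2(|x|),\quad x\in\R^n,
\end{equation}
and for all $x\ne0$ and $u\in\R^m$
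\begin{equation}
\label{LF}
V(x)\ge\chi(|u|)\ \Rightarrow\
\left\{
\begin{array}{l}
\nabla V(x)\cdot f(x,u)\le-\varphi(V(x)),\\
V(g(x,u))\le\alpha(V(x)).
\end{array}
\right.
\end{equation}
It is exponential with rate coefficients $c,d\in\R$ if $\varphi(s)=cs$ and $\alpha(s)=e^{-d}s$.
\end{Def}

For a pair $(c,d)\in\R^2$ put
\[
S(t,s):=c(t-s)+dN(t,s).
\]
If $(c,d)=(1,-\tau)$, then $T\in\SSet[\tau,N_0]$ means that $S(t,s)\ge-\tau N_0$ for all $t\ge s\ge0$. The pair $(-1,\tau)$ gives the reverse ADT condition in the same way. We now impose such an inequality with one end of the interval fixed.

\begin{Def}
\label{OneSided}
System \eqref{Sys} is backward ISS for $(c,d)$ if for every $\mu>0$ there are $\beta\in\KL$ and $\gamma\in\Kinf$ such that, for all $T$, $x_0$, $u$ and $t\ge0$,
\[
\inf_{0\le s\le t}S(t,s)\ge-\mu\quad\Rightarrow\quad
|x(t)|\le\max\{\beta(|x_0|,t+N(t,0)),\gamma(\|u\|)\}.
\]
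It is forward stable for $(c,d)$ if for all $\mu,\eps>0$ there is $\delta>0$ such that, for $u\equiv0$ and all $T$, $x_0\in B_\delta$ and $t\ge0$,
\[
\inf_{0\le s\le t}S(s,0)\ge-\mu\quad\Rightarrow\quad |x(t)|\le\eps .
\]
\end{Def}

Both properties are unchanged if $(c,d)$ is multiplied by a positive number. For $(1,-\tau)$ the backward condition gives $N(t,0)\le(t+\mu)/\tau$, so the first estimate is equivalent to the usual ISS estimate. Backward ISS for $(1,-\tau)$ implies uniform ISS over every class $\SSet[\tau,N_0]$. Forward stability is a local property of the unforced system and involves no convergence.

\begin{Satz}
\label{Main}
Let the assumptions of Section~\ref{Prelim} hold, and let $c,d\in\R$.
\begin{itemize}
\item[(a)] If \eqref{Sys} has an exponential ISS-Lyapunov function with rate coefficients $c'>c$, $d'>d$, then it is backward ISS and forward stable for $(c,d)$.
\item[(b)] If \eqref{Sys} is backward ISS and forward stable for $(c,d)$, then for all $c'<c$, $d'<d$ it has an exponential ISS-Lyapunov function with rate coefficients $c',d'$, of class $C^\infty$ on $\R^n\setminus\{0\}$.
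\end{itemize}
\end{Satz}

\subsection{Proof of the theorem}

Part (a) follows from the argument of \cite{HLT08,DaM12}. Put $\eta:=\min\{c'-c,d'-d\}$ and $r:=\|u\|$. If $V(x(\cdot))\ge\chi(r)$ on $(s,t]$, then \eqref{LF} gives
\begin{equation}
\label{Direct}
V(x(t))\le e^{-S(t,s)-\eta(t-s+N(t,s))}V(x(s)).
\end{equation}
For $u\equiv0$ this holds with $s=0$ and proves forward stability.

For a general input choose $\tilde\chi\in\Kinf$, $\tilde\chi\ge\chi$, such that for all $r\ge0$ we have $V(g(x,\xi))\le\tilde\chi(r)$ whenever $V(x)\le\chi(r)$ and $|\xi|\le r$. If $V(x(\cdot))>\chi(r)$ on $[0,t]$, use \eqref{Direct} with $s=0$. Otherwise use it with $s:=\sup\{s'\le t:V(x(s'))\le\chi(r)\}$, for which $V(x(s))\le\tilde\chi(r)$. Under the backward condition we obtain
\[
V(x(t))\le e^{\mu}\max\{e^{-\eta(t+N(t,0))}V(x_0),\ \tilde\chi(r)\},
\]
and \eqref{Sandwich} yields backward ISS.

For part (b) we cut trajectories into pieces. A \textit{step} is one of the following:
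\begin{itemize}
\item a jump from $x$ to $g(x,u)$, which has \textit{length} $1$ and \textit{weight} $d$;
\item a solution of $\dot x=f(x,u)$ with a continuous input on a closed interval of duration $h\in(0,1]$, which has length $h$ and weight $ch$.
\end{itemize}
A \textit{path} $p$ is a finite, possibly empty, sequence of steps, each starting where the previous one ends. The endpoints of the steps are its \textit{nodes} $x_0,\dots,x_k$; the last node is always called $x_k$. We write $\ell(p)$ for the total length, $S(p)$ for the total weight, $S_i$ for the weight of the first $i$ steps, and $\|u\|$ for the supremum of the input along $p$. Put
\[
S^\eta(p):=S(p)-\eta\,\ell(p),\qquad \kappa:=1+|c|+|d| .
\]
The weight of a step is at most $\kappa$ times its length.

A forward complete equation has bounded reachable sets for bounded times, initial states and inputs \cite[Proposition 5.1]{LSW96}. By Gronwall's lemma and the Lipschitz continuity of $g$, for all $D,R>0$ there is therefore a constant $\Lambda$ such that
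\begin{equation}
\label{Reach}
\ell(p)\le D,\ \ |x_0|,\|u\|\le R\quad\Rightarrow\quad
|x|\le\Lambda\max\{|x_0|,\|u\|\}\ \text{ along } p .
\end{equation}

A path may contain consecutive jumps, but it can be approximated by solutions of \eqref{Sys}. Insert before each jump a flow of duration $h$ whose constant input equals the input of that jump, and keep all other inputs. As $h\to0$, the final state tends to $x_k$, while lengths and weights change by $O(h)$. Hence Definition~\ref{OneSided}, used with a single $\mu>0$, has the following consequences.
\begin{itemize}
\item[(B)] If $S_k\ge S_i$ for all $i\le k$, then $|x_k|\le\max\{\beta(|x_0|,\ell(p)),\gamma(\|u\|)\}$.
\item[(F)] For each $\eps>0$ there is $\delta\in(0,\eps]$ such that every zero-input path with $|x_0|\le\delta$ and $S_i\ge0$ for all $i\le k$ ends in $B_\eps$.
\end{itemize}

Given $\rho:\R_+\to\R_+$, we call $p$ a \textit{$\rho$-path} if $|u|\le\rho(|x|)$ along it, where at a jump $x$ is the state before the jump. We call $\rho$ \textit{$\eta$-admissible} if it has two properties:
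\begin{itemize}
\item for all $R,\eps>0$, the quantity $S^\eta(p)$ is bounded above on the $\rho$-paths with $|x_0|\le R$ and $|x_k|>\eps$;
\item for all $D,R>0$, the $\rho$-paths with $\ell(p)\le D$ and $|x_0|\le R$ lie in a common ball.
\end{itemize}
For bounded $\rho$ the second property follows from \eqref{Reach}.

Lemmas~\ref{Occ} and~\ref{Key} derive the following two statements from (B) and (F).
\begin{itemize}
\item[(E)] For each $r>0$ there is $b>0$ such that, for every $R>0$, the weight $S(p)$ is bounded above on the paths with $\|u\|\le r$ and $|x_0|\le R$ all of whose steps start outside $B_b$.
\item[(Z)] The function $\rho\equiv0$ is $\eta$-admissible for every $\eta>0$.
\end{itemize}
The radius $b$ in (E) may always be increased. Lemmas~\ref{Constr} and~\ref{Margin} then construct the Lyapunov function from (E) and (Z) alone.

The first lemma counts record times, in the spirit of the lemma of Pliss \cite{Pli72}.

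\begin{Lemm}
\label{Occ}
Assume {\rm(B)}. For $R,r>0$ choose $L(R,r)>0$ with $\beta(R,L(R,r))\le r$. Then every path with $|x_0|\le R$ and $\gamma(\|u\|)\le r$ satisfies
\begin{equation}
\label{OccEst}
S(p)\le\kappa\big(L(R,r)+\ell_r(p)\big),
\end{equation}
where $\ell_r(p)$ is the total length of the steps that end in $B_r$. In particular, {\rm(E)} holds.
\end{Lemm}

\begin{proof}
Suppose that the running maximum $\max_{j\le i}S_j$ increases at step $i$. The increase is at most $\kappa$ times the length of this step, and (B) applies to the first $i$ steps. So either these steps have total length less than $L(R,r)$, or $x_i\in B_r$. Summing the increases gives \eqref{OccEst}.

For (E) take $b:=\gamma(r)$. Only the last step of a path considered in (E) can end in $B_b$, so $S(p)\le\kappa(L(R,b)+1)$.
\end{proof}

Estimate \eqref{OccEst} is of no use for paths that spend most of their length near the origin and are thrown out again by bursts of impulses. The next lemma handles such paths, and it is the central step of the proof.

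\begin{Lemm}
\label{Key}
Properties {\rm(B)} and {\rm(F)} imply {\rm(Z)}.
\end{Lemm}

\begin{proof}
Fix $\eta,R,\eps>0$ and take $\delta$ from (F). Increase $R$ so that every zero-input step starting in $B_\eps$ ends in $B_R$.

We first choose a sequence of scales. Fix an integer $J\ge4\kappa/\eta$ and put $D_0:=1$. Given $D_j$, use \eqref{Reach} to find $r_j\in(0,\delta]$ such that zero-input paths of length at most $D_j$ starting in $B_{r_j}$ stay in $B_\delta$. Then put $L_j:=L(R,r_j)$ and choose
\[
D_{j+1}>\max\{D_j,\ 2\kappa(L_j+1)/\eta\}.
\]

Let $p$ be a zero-input path of length $\ell$ with $|x_0|\le R$ and $|x_k|>\eps$. Suppose that $x_i\in B_\delta$. By (F), applied to the part of $p$ after $x_i$, there is $l>i$ with $S_l<S_i$. For the smallest such $l$, property (F) gives $x_{l-1}\in B_\eps$, and hence $x_l\in B_R$. If $x_l\in B_\delta$, repeat the argument from $x_l$. After finitely many repetitions we reach an index $i'>i$ with
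\begin{equation}
\label{Gap}
S_{i'}<S_i,\qquad \delta<|x_{i'}|\le R .
\end{equation}
We call the part of $p$ from $x_i$ to $x_{i'}$ a \textit{gap}. Start the first gap at the first node in $B_\delta$, and each further gap at the first node in $B_\delta$ after the preceding gap. The gaps are disjoint and contain all nodes that lie in $B_\delta$. Since a gap ends outside $B_\delta$, every node in $B_{r_j}$ belongs to a gap of length greater than $D_j$.

By the pigeonhole principle there is $j\in\{0,\dots,J-1\}$ such that the gaps with length in $(D_j,D_{j+1}]$ have total length at most $\ell/J$. Call these gaps \textit{medium}, and those of length greater than $D_{j+1}$ \textit{long}. There are at most $\ell/D_{j+1}$ long gaps. Remove their steps from $p$. By \eqref{Gap}, this does not decrease the total weight, and it leaves at most $1+\ell/D_{j+1}$ paths, each starting in $B_R$.

A remaining step that ends in $B_{r_j}$ either belongs to a medium gap or immediately precedes a medium or long gap. Steps have length at most $1$, and medium gaps have length greater than $1$. So these steps have total length at most $2\ell/J+\ell/D_{j+1}$. Applying \eqref{OccEst} with $r=r_j$ to each remaining path, we get
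\[
S(p)\le\kappa L_j\Big(1+\frac{\ell}{D_{j+1}}\Big)+\kappa\Big(\frac{2\ell}{J}+\frac{\ell}{D_{j+1}}\Big)\le\kappa L_j+\eta\ell .
\]
Thus $S^\eta(p)\le\kappa\max_{j<J}L_j$, and this bound does not depend on $p$.
\end{proof}

The following construction by a weighted supremum is a classical device; compare \cite{TeP00,DeT25}.

\begin{Lemm}
\label{Constr}
Let $\rho$ be Lipschitz and $\eta$-admissible, with $\rho(0)=0$, and let $\eta'>\eta$. Then there is a continuous function $V$, of class $C^\infty$ on $\R^n\setminus\{0\}$, which satisfies \eqref{Sandwich} and
\begin{equation}
\label{RobIneq}
\nabla V(x)\cdot f(x,u)\le-(c-\eta')V(x),\qquad V(g(x,u))\le e^{-(d-\eta')}V(x)
\end{equation}
for all $x\ne0$ and $|u|\le\rho(|x|)$.
\end{Lemm}

\begin{proof}
Put $\nu:=(\eta'-\eta)/3$. Let $\Theta(R,s)$ be the supremum of $\exp S^{\eta+\nu}(p)$ over the $\rho$-paths with $|x_0|\le R$ and $|x_k|\ge s>0$, or zero if there are none. It is finite, nondecreasing in $R$ and nonincreasing in $s$. As $s\to\infty$, the length of such paths tends to infinity while $S^\eta$ stays bounded above. Hence $\Theta(R,s)\to0$.

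Choose $1<s_1<s_2<\dots$ with $s_j\to\infty$ and $\Theta(j,s_j)\le1/j$. Then choose a Lipschitz function $\psi\in\Kinf$ with
\[
\psi(s_{j+1})\le j,\qquad \psi(1/j)\,\Theta\big(j,1/(j+1)\big)\le1,\qquad j\in\N .
\]
For $j\ge R$ we have $\psi(s)\Theta(R,s)\le1$ on $[s_j,s_{j+1}]$ and on $[1/(j+1),1/j]$. Therefore $K_R:=\sup_{s>0}\psi(s)\Theta(R,s)$ is finite.

Define
\begin{equation}
\label{DefU}
U(x):=\sup_p\ \psi(|x_k|)\exp S^{\eta+2\nu}(p),
\end{equation}
where $p$ runs over the paths from $x$ whose input is $u=\rho(|x|)v$ in feedback form, with $|v|\le1$ and $v$ constant on each step. Such a path is determined by its initial state and by the list of step types, durations and values of $v$. By admissibility, every list defines a path from every initial state. The empty path gives $U(x)\ge\psi(|x|)$, and $U(0)=0$.

Let $U_D$ be the same supremum over the lists of length at most $D$. For these lists the final state is a Lipschitz function of $x\in B_R$, with a constant depending only on $D$ and $R$. So $U_D$ is Lipschitz on $B_R$. Moreover,
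\[
U_D\le U\le\max\{U_D,\ K_Re^{-\nu D}\}\quad\text{on } B_R .
\]
Thus $U$ is continuous, and it coincides with $U_D$ at the points of $B_R$ where $\psi(|x|)>K_Re^{-\nu D}$. In particular, $U$ is locally Lipschitz outside the origin.

Put $F(x,v):=f(x,\rho(|x|)v)$. Prefixing one step to the paths in \eqref{DefU} shows that, for $|v|\le1$,
\[
\nabla U\cdot F(\cdot,v)\le-(c-\eta-2\nu)U\ \text{ a.e.},\qquad
U(g(x,\rho(|x|)v))\le e^{-(d-\eta-2\nu)}U(x).
\]

We now use the following smoothing result \cite[Theorem B.1]{LSW96}. Let $U$ be locally Lipschitz on an open set $O$. Let $F$ be continuous, and locally Lipschitz in $x$ uniformly for $v$ in a compact set. Suppose that $\nabla U\cdot F(\cdot,v)\le a$ a.e.\ for each $v$, where $a$ is continuous. Then for every continuous $\omega:O\to(0,\infty)$ there is $V\in C^\infty(O)$ with $|V-U|\le\omega$ and $\nabla V\cdot F(\cdot,v)\le a+\omega$ for all $v$.

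Apply this with $O=\R^n\setminus\{0\}$ and $\omega=\sigma U$, and put $V(0):=0$. For small $\sigma>0$ the remaining slack $\nu$ absorbs the errors, which gives \eqref{RobIneq}. The function $V$ is continuous, positive definite and proper, so it satisfies \eqref{Sandwich}.
\end{proof}

As in \cite{SoW95}, inputs are treated by means of a robustness margin of class $\Kinf$. Here the margin has to work for arbitrarily long bursts of impulses, and we obtain it by induction on the size of the input.

\begin{Lemm}
\label{Margin}
Assume {\rm(E)} and {\rm(Z)}. Then for every $\eta>0$ there is a Lipschitz $\eta$-admissible function $\rho\in\Kinf$. Consequently, the conclusion of Theorem~\ref{Main}(b) holds.
\end{Lemm}

\begin{proof}
We construct $\eta$-admissible functions $\rho_j\le j$, $j\in\N$. Let $C_j(R,\eps)$ denote the least nonnegative upper bound of $S^\eta$ on the $\rho_j$-paths with $|x_0|\le R$ and $|x_k|>\eps$.

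\textit{The first margin.} By (Z) and Lemma~\ref{Constr} there is a function $V_0$ satisfying \eqref{Sandwich}, and \eqref{RobIneq} for $u=0$ with $\eta'=\eta/2$. With $\eta'=\eta$ the inequalities are strict for $x\neq0$. By continuity and compactness of annuli, they persist for $|u|\le\rho_1(|x|)$ with some $\rho_1\in\PD$, $\rho_1\le1$. Then $V_0(x_k)\le e^{-S^\eta(p)}V_0(x_0)$ on $\rho_1$-paths, so $\rho_1$ is $\eta$-admissible.

\textit{The induction step.} Let $\rho_j$ be given. Take $b\ge j$ from (E) with $r=j+1$. Choose $b'\ge b$ such that steps with $\|u\|\le j+1$ starting in $B_b$ stay in $B_{b'}$. Let $C'$ be the bound in (E) for $R=b'$. Choose $D\ge j$ with
\[
\eta D\ge C_j(b,b)+C'+C_j(b,1/j).
\]
By \eqref{Reach} there is $H_j>H_{j-1}$, where $H_0:=0$, such that
\begin{equation}
\label{Hj}
\ell(p)\le D,\ \ |x_0|\le b',\ \ \|u\|\le j+1\quad\Rightarrow\quad |x|<H_j\ \text{ along } p .
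\end{equation}
Define $\rho_{j+1}:=\rho_j$ on $[0,H_j]$ and $\rho_{j+1}:=j+1$ on $(H_j,\infty)$.

Let $p$ be a $\rho_{j+1}$-path with $|x_k|>\eps$. An \textit{excursion} is a maximal run of consecutive steps that start outside $B_b$. It ends in $B_b$ or at $x_k$. Call it \textit{high} if it leaves $B_{H_j}$.

Assume first that $x_0\in B_b$. If there is no high excursion, then $p$ is a $\rho_j$-path. Otherwise write $p=q_1e_1\cdots q_Ie_Iq_{I+1}$, where $e_1,\dots,e_I$ are the high excursions. Each $e_i$ starts in $B_{b'}$, so by \eqref{Hj} it has length greater than $D$, and $S^\eta(e_i)\le C'-\eta D$. Each nonempty $q_i$ starts in $B_b$ and stays in $B_{H_j}$, so it is a $\rho_j$-path. For $i\le I$ it ends outside $B_b$. Hence
\[
S^\eta(p)\le I\big(C_j(b,b)+C'-\eta D\big)+C_j(b,\eps)\le C_j(b,\eps)-C_j(b,1/j).
\]
The right-hand side is finite, and it is nonpositive if $\eps\ge1/j$.

A nonempty path starting in $B_R\setminus B_b$ begins with an excursion, whose weight is bounded by (E). The rest of it is empty or starts in $B_b$. Thus $\rho_{j+1}$ is $\eta$-admissible, and
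\begin{equation}
\label{Mono}
C_{j+1}(R,\eps)\le C_j(R,\eps)\quad\text{if } R\le j \text{ and } \eps\ge1/j .
\end{equation}

\textit{The limit.} We have $H_j\to\infty$, and $\rho_\infty:=\lim\rho_j$ coincides with $\rho_j$ on $[0,H_j]$. Every $\rho_\infty$-path is therefore a $\rho_j$-path for all large $j$, and \eqref{Mono} gives the first property of admissibility. On a $\rho_\infty$-path the input is at most $j$ until $|x|\ge H_j$ occurs for the first time. By \eqref{Hj}, this never occurs if $|x_0|\le j$ and $\ell(p)\le j$. This gives the second property.

The function $\rho_\infty$ is bounded away from zero on compact subsets of $(0,\infty)$ and tends to infinity. So it has a Lipschitz minorant $\rho\in\Kinf$, which is again $\eta$-admissible.

Finally, let $c'<c$ and $d'<d$. Take $\eta':=\min\{c-c',d-d'\}$ and $\eta:=\eta'/2$, and apply Lemma~\ref{Constr} to $\rho$. The resulting function satisfies \eqref{LF} with rate coefficients $c',d'$ and $\chi:=\psi_2\circ\rho^{-1}$.
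\end{proof}

Lemmas~\ref{Occ}, \ref{Key} and~\ref{Margin} complete the proof of Theorem~\ref{Main}.

\begin{remark}
The same proof applies if $f$ is replaced by finitely many vector fields $f_q$ and the mode $q$ may change arbitrarily at impulse times. Definition~\ref{OneSided} is then required uniformly over mode sequences. Nodes carry a mode, and \eqref{DefU}, taken over the paths starting in mode $q$, defines a function $U_q$. One obtains functions $V_q$ with the jump inequality $V_{q'}(g(x,u))\le e^{-d'}V_q(x)$ for all $q,q'$. For $g(x,u)=x$ these are ISS versions of the multiple Lyapunov functions of \cite{HeM99,DeT25}.
\end{remark}

\subsection{Nonlinear rates}

Theorem~\ref{Main} also determines the scope of the nonlinear FDT condition of \cite[Theorem 1]{DaM12}.

\begin{Cor}
\label{FDT}
Under the assumptions of Section~\ref{Prelim}, the following statements are equivalent for every $\theta>0$.
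\begin{itemize}
\item[(i)] There is an ISS-Lyapunov function with $\varphi\in\PD$ such that, for some $\delta>0$,
\begin{equation}
\label{NonlinFDT}
\int_a^{\alpha(a)}\frac{ds}{\varphi(s)}\le\theta-\delta\quad\text{for all } a>0 .
\end{equation}
\item[(ii)] There is an exponential ISS-Lyapunov function with $c>0$ and $-d<c\theta$.
\item[(iii)] For some $\tau\in(0,\theta)$ the system is backward ISS and forward stable for $(1,-\tau)$.
\end{itemize}
\end{Cor}

\begin{proof}
Assume (ii). Choose $\tau\in(0,\theta)$ and $\lambda\in(0,c)$ with $-\lambda\tau<d$. Theorem~\ref{Main}(a) for the pair $(\lambda,-\lambda\tau)$ gives (iii). Conversely, (iii) and Theorem~\ref{Main}(b) give the rate coefficients $1-\eta$ and $-\tau-\eta$, which satisfy (ii) for small $\eta>0$.

For an exponential function with $c>0$ the integral in \eqref{NonlinFDT} equals $-d/c$, so (ii) implies (i).

Assume (i). We rescale $V$ as in \cite{PrW96}, with a correction term because $1/\varphi$ may be integrable at zero or at infinity. Take $\bar\alpha\in\Kinf$ with $\bar\alpha(a)\ge\max\{\alpha(a),2a\}$. Let $Z:(0,\infty)\to\R$ be smooth and nondecreasing, with $Z(\bar\alpha^j(1))=j$ for all iterates $\bar\alpha^j$, $j\in\mathbb{Z}$. Then $Z(\alpha(a))\le Z(a)+2$. The function
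\[
\Phi(a):=\exp\Big(\int_1^a\frac{ds}{\varphi(s)}+\frac{\delta}{4}Z(a)\Big),\qquad\Phi(0):=0,
\]
belongs to $\Kinf$ and satisfies $\Phi'\varphi\ge\Phi$ and $\Phi\circ\alpha\le e^{\theta-\delta/2}\Phi$ on $(0,\infty)$. Hence $\Phi\circ V$ is an exponential ISS-Lyapunov function with $c=1$, $d=-\theta+\delta/2$ and gain $\Phi\circ\chi$.
\end{proof}

Thus the infimum of the dwell times $\theta$ that these Lyapunov functions can certify is the larger of two thresholds: the infimum of the $\tau$ for which the system is backward ISS, and the infimum of the $\tau$ for which it is forward stable. Nonlinear rates can make a Lyapunov function easier to find, but they do not lower this value.

\subsection{Example}

Consider the polynomial cascade
\[
\left\{
\begin{array}{lll}
\dot y=-y^3+u, & \dot z=-z, & t\notin T,\\
y=y^-, & z=y^-+2z^-, & t\in T.
\end{array}
\right.
\]
Let $\tau>\ln2$ and choose $\nu\in(0,1)$ with $(1-\nu)\tau\ge\ln2+\nu$. The backward condition for $(1,-\tau)$ implies
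\[
2^{N(t,s)}e^{-(t-s)}\le e^{\mu-\nu(t-s+N(t,s))},\qquad 0\le s\le t .
\]
Variation of constants then gives
\[
|z(t)|\le e^{\mu-\nu t}|z(0)|+\frac{e^\mu}{1-e^{-\nu}}\max_{0\le s\le t}e^{-\nu(t-s)}|y(s)| .
\]
The $y$-subsystem is ISS and is not affected by impulses. So the cascade is backward ISS for $(1,-\tau)$, and hence uniformly ISS over $\SSet[\tau,N_0]$ for every $N_0$.

Now let $\tau>0$ be arbitrary and $u\equiv0$. Start at $(\delta,0)$, flow for time $\tau N$, and then apply $N$ jumps. All $S_i$ are nonnegative, but the final value of $z$ is
\[
\frac{(2^N-1)\delta}{\sqrt{1+2\delta^2\tau N}}\to\infty\quad\text{as } N\to\infty .
\]
Thus (F) fails for every $\tau$. By Corollary~\ref{FDT}, no ISS-Lyapunov function with $\varphi\in\PD$ satisfies \eqref{NonlinFDT} for any $\theta$, and there is no exponential one with $c>0$. There is none with $d>0$ either, since the jump map has unbounded orbits.

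\subsection{Sufficient condition in terms of periodic impulses}

In the example above the linearization of the flow is not exponentially stable. We now show that, under a robust form of stability and a condition at infinity, one-sided conditions need not be checked and periodic sequences suffice.

We call $T$ \textit{$\tau$-periodic} if it is obtained by repeating $N\ge0$ impulse times from $(0,P]$ with a period $P>\tau N$. Every such sequence belongs to some class $\SSet[\tau,N_0]$. For $\varrho\in\PD$ consider the perturbed unforced system
\begin{equation}
\label{Pert}
\left\{
\begin{array}{ll}
|\dot x(t)-f(x(t),0)|\le\varrho(|x(t)|), & \text{a.e. } t\notin T,\\
|x(t)-g(x^-(t),0)|\le\varrho(|x^-(t)|), & t\in T.
\end{array}
\right.
\end{equation}

\begin{Satz}
\label{Periodic}
In addition to the assumptions of Section~\ref{Prelim}, let $f(\cdot,0)$ and $g(\cdot,0)$ be differentiable at the origin. Let $\tau>0$ and assume the following.
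\begin{itemize}
\item[(A1)] There is $\varrho\in\PD$ with $\liminf_{s\to0}\varrho(s)/s>0$ such that, for each $\tau$-periodic $T$, the origin of \eqref{Pert} is Lyapunov stable and attracts every solution.
\item[(A2)] Property {\rm(E)} holds for $(1,-\tau)$.
\end{itemize}
Then for every $\theta>\tau$ system \eqref{Sys} has an exponential ISS-Lyapunov function with $c>0$ and $-d<c\theta$.

Assumption {\rm(A2)} holds for every $g$ and $\tau$ if there are $a_0,a_1,a_2>0$ and $\chi_0\in\Kinf$ with
\begin{equation}
\label{Damp}
|x|\ge a_0+\chi_0(|u|)\quad\Rightarrow\quad x\cdot f(x,u)\le-a_1|x|^{2+a_2}.
\end{equation}
It also holds if $\dot x=f(x,u)$ is ISS and $g$ is bounded on $\R^n\times\{|u|\le r\}$ for every $r$.
\end{Satz}

\begin{proof}
Weights are taken for the pair $(1,-\tau)$. By Lemma~\ref{Margin}, the first claim follows once we prove (Z).

\textit{Step 1: an estimate near the origin.} Let $A$ and $G$ be the Jacobians of $f(\cdot,0)$ and $g(\cdot,0)$ at zero. Choose $\sigma>0$ with $\varrho(s)\ge2\sigma s$ for small $s$. Let $\mathcal W$ be the semigroup of pairs $(M,S)$, with product $(M,S)(M',S')=(MM',S+S')$, generated by
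\[
(e^{(A+\sigma I)t},t),\quad t\ge0,\qquad\text{and}\qquad (G+E,-\tau),\quad\|E\|\le\sigma .
\]
Here $\|\cdot\|$ is the operator norm. Near the origin, solutions of the linear system with these flow and jump matrices solve \eqref{Pert}. Hence the Lyapunov stability in (A1) bounds the spectral radius:
\begin{equation}
\label{Spr}
(M,S)\in\mathcal W,\ \ S>0\quad\Rightarrow\quad\operatorname{spr}(M)\le1 .
\end{equation}
For products in which some jump is not preceded by a flow, this follows by inserting short flows and passing to the limit.

Products can be joined with a bounded loss, as for irreducible matrix families \cite{Fen09}. Given matrices $M,M'$, there is $E$ of rank one and norm $\sigma$ with $\|MEM'\|=\sigma\|M\|\|M'\|$. So for one of the two signs
\[
\|M(G\pm E)M'\|\ge\sigma\|M\|\|M'\| .
\]
Likewise there is $E$ of norm $\sigma$ with $\operatorname{tr}(EM)=\sigma\|M\|$, and for one of the two signs $\operatorname{spr}((G\pm E)M)\ge\sigma\|M\|/n$. Put $K:=\max\{\tau,\ln(n/\sigma)\}$. Given finitely many $(M^{(i)},S^{(i)})\in\mathcal W$ with $M^{(i)}\ne0$, we insert one jump after each of them and obtain $(M,S)\in\mathcal W$ with
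\[
S\ge\sum_i(S^{(i)}-K),\qquad\ln\operatorname{spr}(M)\ge\sum_i(\ln\|M^{(i)}\|-K).
\]
By \eqref{Spr}, no finite sum of the points $(S-K,\ln\|M\|-K)$, where $(M,S)\in\mathcal W$ and $M\neq0$, lies in the open positive quadrant. By rational approximation, the convex cone generated by these points also misses the quadrant. So there are $\lambda_1,\lambda_2\ge0$, not both zero, with
\[
\lambda_1(S-K)+\lambda_2(\ln\|M\|-K)\le0
\]
for all these points. Flows of duration $t>K$ show that $\lambda_2>0$.

With $\lambda:=\lambda_1/\lambda_2$, the formula $W(x):=\sup_{(M,S)\in\mathcal W}e^{\lambda S}|Mx|$ therefore defines a norm. It satisfies
\[
W(e^{At}x)\le e^{-(\lambda+\sigma)t}W(x),\qquad W((G+E)x)\le e^{\lambda\tau}W(x)\quad\text{for }\|E\|\le\sigma .
\]
We have $f(x,0)=Ax+o(|x|)$, and for small $x$ we have $g(x,0)=(G+E)x$ with some $\|E\|\le\sigma$. Hence there is $r_0>0$ such that zero-input paths contained in $B_{r_0}$ satisfy
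\begin{equation}
\label{Local}
W(x_k)\le e^{-(\lambda+\sigma/2)S(p)}W(x_0).
\end{equation}

\textit{Step 2: almost closed paths.} Let $0<\eps<R$ and $Q:=B_R\setminus B_\eps$. We claim that there is $\zeta>0$ such that every zero-input path with $x_0\in Q$ and $|x_k-x_0|<\zeta$ has weight at most $1$.

Suppose that such a path has larger weight. We close it by a small perturbation, as in the theory of chain recurrence \cite{Con78}. First approximate it by a solution $x$ of \eqref{Sys} on $[0,P]$ with $x(0)=x_0$, $P-\tau N(P,0)>1$ and $|\Delta|<\zeta$, where $\Delta:=x(P)-x(0)$. Let $t^*$ be the minimum of $1$ and the first impulse time, with $t^*:=1$ if there is no impulse. Put
\[
z(t):=x(t)+(1-t)\Delta\ \text{ on }[0,t^*),\qquad z(t):=x(t)\ \text{ on }[t^*,P].
\]
On $[0,t^*)$ the solution $x$ lies in a compact subset of $\R^n\setminus\{0\}$ that depends only on $Q$. The errors of $z$ in the flow equation on $[0,t^*)$, and at a possible jump at $t^*$, are at most a constant times $\zeta$. So $z$ solves \eqref{Pert} if $\zeta<\eps$ is small enough, depending only on $Q$. Since $z(P)=z(0)\ne0$, it extends to a nonzero periodic solution for a $\tau$-periodic sequence. This contradicts (A1).

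\textit{Step 3: arbitrary paths.} We bound $S(p)$ for zero-input paths with $|x_0|\le R$ and $|x_k|>\eps$. We may decrease $\eps$ and increase $R$. So assume that zero-input steps starting in $B_\eps$ stay in $B_{r_0}$, and that $R>\max\{r_0,b\}$, where $b$ is given by (E) for $r=1$.

Call such a path a \textit{link} if none of its interior nodes lies in $Q$. In a link, an interior node in $B_\eps$ can be followed only by interior nodes in $B_\eps$. Thus a link consists of at most three parts: its first step, a run of steps starting outside $B_R$, and a run of steps starting in $B_\eps$. The weight of the second part is bounded above by \eqref{Reach} and (E). The third part ends outside $B_\eps$, so its weight is bounded above by \eqref{Local}. Hence all links have weight at most some $C\ge0$.

Partition $Q$ into finitely many cells of diameter less than $\zeta$, say $J$ of them. Given a path, go to its first node in $Q$ and then to its last node in the same cell. From there go to the next node in $Q$, then to the last node in the cell of that node, and so on. No cell is used twice. The path is thereby split into at most $J$ almost closed paths and at most $J+1$ links. By Step 2, $S(p)\le J+(J+1)C$, which proves (Z).

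\textit{Step 4: the conditions for {\rm(A2)}.} Assume \eqref{Damp}, and take $b\ge a_0+\chi_0(r)$ with $a_1a_2b^{a_2}\ge1/\tau$. For $\|u\|\le r$ the ball $B_b$ is invariant under the flow and is reached from any state within time $\tau$. So a path considered in (E) with $N$ jumps flows for time at most $(N+1)\tau+1$, and its weight is at most $\tau+1$.

In the second case take $b$ larger than the bound for $g$ and larger than the value at $r$ of the ISS gain of the flow. Then only the last step of a path considered in (E) can be a jump, and the flow time is bounded in terms of $R$.
\end{proof}

\begin{remark}
Assumptions {\rm(A1)} and {\rm(A2)} are close to necessary. Suppose that there is an exponential ISS-Lyapunov function with $c>0$ and $-d<c\tau$. Then {\rm(A2)} follows from Theorem~\ref{Main}(a) and Lemma~\ref{Occ}. The continuity argument at the beginning of the proof of Lemma~\ref{Margin} gives {\rm(A1)} with some $\varrho\in\PD$, except possibly for the linear lower bound at the origin.
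\end{remark}

Assumption (A2) cannot be omitted, even for scalar systems without inputs. Let
\[
f(x)=-x\ \text{ for } x\ge0,\qquad f(x)=\ln(1-x)\ \text{ for } x<0 .
\]
Let $g$ be smooth, with $|g(x)|\le2|x|$ and
\[
g(x)=x/2\ \text{ for } x\le1/4,\qquad g(x)=2x\cos(2\pi x)\ \text{ for } x\ge1/2 .
\]
Given $\tau>\ln2$, take $\varrho(s)=\sigma\ln(1+s)$, where $\sigma\in(0,1/2)$ and $(1-\sigma)\tau>\ln(2+\sigma)$. While a solution of \eqref{Pert} is positive, it satisfies $\dot x\le-(1-\sigma)x$, and a jump multiplies $|x|$ by at most $2+\sigma$. The half-line $x\le0$ is invariant. On it the jumps do not increase $|x|$, and $\frac{d}{dt}|x|\le-(1-\sigma)\ln(1+|x|)$. So \eqref{Pert} is uniformly globally asymptotically stable over each class $\SSet[\tau,N_0]$, and (A1) holds. The unperturbed system is also forward stable for every pair $(c,d)$, since $|x|$ does not increase in $[-1/4,1/4]$.

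On the other hand, $g(2^N)=2^{N+1}$ and $g(2^N-\frac12)=1-2^{N+1}$ for all integers $N\ge0$. By the intermediate value theorem and induction, $g^N([\frac12,1])\supset[1-2^N,2^N]$ for $N\ge1$. Thus $N$ jumps lead from a point of $[\frac12,1]$ to $1-2^N$. From there the flow needs time at least $(2^N-2)/(N\ln2)$ to reach $-1$. For any $\tau>0$ this exceeds $\tau N$ when $N$ is large, so these paths violate (B). Hence backward ISS for $(1,-\tau)$ fails for every $\tau$, and statements (i) and (ii) of Corollary~\ref{FDT} fail for every $\theta$. A rate coefficient $d>0$ is excluded because $g^N(1)=2^N$. Together with the previous example, this shows that neither hypothesis of Theorem~\ref{Main}(b) can be omitted.

\section{Conclusion}
\label{Concl}

We have proved two converse Lyapunov theorems for locally Lipschitz impulsive systems with a forward complete flow. By the first, an exponential ISS-Lyapunov function exists exactly when the system is backward ISS and forward stable, up to an arbitrarily small change of the rate coefficients. The same two properties describe the scope of the nonlinear fixed dwell-time condition. By the second, asymptotic stability under periodic impulses with a common, locally linear margin is sufficient, provided that the system is differentiable at the origin and satisfies the condition (E) at infinity. Uniform ISS under average dwell time alone is not sufficient.

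Our results do not decide whether a Lyapunov function exists for the limiting values of the rate coefficients. Another open direction is to find time-independent certificates, for instance vector Lyapunov functions, for all nonlinear systems that are ISS under average dwell time, including the two examples above.

\end{document}
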